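# The capacity of quantum-secure aggregation over an entanglement network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a federated-learning server obtain the sum of the clients' updates and nothing else. When the masks come from quantum key distribution, resisting arbitrary collusion among $K$ clients costs $K(K-1)/2$ key bits per aggregated bit. Entanglement is known to help, but the best achievable rate has not been determined. Here we determine it for every network of Bell-pair links, allowing arbitrary local quantum operations and unlimited public discussion. For $K\ge4$, the capacity under perfect privacy equals the fractional spanning-tree packing number of the network. For $K\ge21$, the same formula holds when vanishing leakage is allowed, against both curious and malicious coalitions. The minimum cost is then exactly $K-1$ ebits per aggregated bit. Three clients are an exception: their capacity is the minimum cut, which can exceed the rate at which they can distil GHZ states. The converse rests on a new bound on the entanglement needed to correlate every pair of parties in a pure state.

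## I. Introduction

Federated learning trains a shared model on data that stay with their owners. Individual updates can reveal those data, so the server should see only their sum [1]. Liu *et al.* [2] demonstrated such an aggregation on a four-client quantum network, with one-time pads supplied by quantum key distribution (QKD). Their protocol, QuNetQFL, tolerates every coalition that leaves two clients honest. Its key consumption is quadratic in the number of clients, and they name lower communication cost through further quantum techniques as a goal.

Better classical processing of the keys cannot remove the quadratic cost, and the limits of classical secure summation are well understood [3–5]. Quantum processing can remove it, because measuring a Greenberger–Horne–Zeilinger (GHZ) state in the Fourier basis produces masks that sum to zero [6–8]. The optimal rate of GHZ distillation from a network of Bell pairs was recently shown to be the spanning-tree packing number [9–11].

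However, those converses do not limit aggregation to the same rate. An $L$-bit key common to $K$ users has total correlation $(K-1)L$, and this is what the proofs in [9,10] exploit. Zero-sum masks of length $L$ have total correlation only $L$, and a protocol need not create GHZ states at all. The difference is real: a triangle with one Bell pair per side yields $3/2$ GHZ states, yet we show that it aggregates two bits.

In this work, we find the aggregation capacity for arbitrary topology and link rates. With perfect privacy, the advantage seen in the triangle disappears as soon as there is a fourth client. With at least 21 clients, allowing vanishing leakage does not restore it. We also give an explicit protocol that beats GHZ masking on the uniform fully connected network whenever a majority is honest.

## II. Results

### A. Framework of aggregation over an entanglement network

There are $K\ge3$ clients and a server. Clients $i$ and $j$ share $e_{ij}$ Bell pairs. There is no other shared resource, and the server holds no entanglement. Client $i$ has an input $w_i\in G=\mathbb Z_d^M$, where $d\ge2$ is fixed. Updates quantized to $q$ bits correspond to $d=2^q$. Logarithms are binary, and $L=\log|G|$.

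A protocol has finitely many rounds and finite-dimensional registers, with no bound on either. In each round one party applies a quantum instrument, chosen according to its input and the transcript, and broadcasts the outcome over an authenticated channel. The last message is the server's output. The protocol is **$\varepsilon$-correct** if, on every input, an honest run outputs $\sum_iw_i$ with probability at least $1-\varepsilon$.

A coalition consists of the server and all clients outside an honest set $H$, where $|H|\ge2$.

- A **curious** coalition runs the prescribed instruments but keeps every purifying register, and may hold its own inputs in superposition. Honest parties cannot detect this behaviour; compare [12].
- A **malicious** coalition behaves arbitrarily.

Let $\omega(w_H)$ be the final joint state of the transcript and the coalition's registers. The protocol is **$\delta$-private** if, for every coalition and every allowed strategy,
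$$
\tfrac12\|\omega(w_H)-\omega(w'_H)\|_1\le\delta\quad\text{whenever}\quad\sum_{i\in H}w_i=\sum_{i\in H}w'_i .
$$

A network with link rates $c=(c_{ij})$ supplies $e_{ij}=\lfloor nc_{ij}\rfloor$ pairs in $n$ time slots. The capacity $C(c)$ is the supremum of the limiting rates $L/n$ with $\varepsilon,\delta\to0$ against curious coalitions. We write $C_0(c)$ when $\delta=0$ is required, as in [2,4]. We write $C_{\rm mal}(c)$ when $\delta\to0$ is required against malicious coalitions. Both are at most $C(c)$.

### B. Capacity of secure aggregation

For a partition $\mathcal P$ of the clients, let $c(\mathcal P)$ be the total rate of the links joining different parts. The fractional spanning-tree packing number and the minimum cut are
$$
\tau(c)=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1},\qquad \lambda(c)=\min_{|\mathcal P|=2}c(\mathcal P).
$$

**Theorem 1.** *For every network $c$ and every modulus $d$:*

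1. *If $K\ge4$, then $C_0(c)=\tau(c)$.*
2. *If $K\ge21$, then $C(c)=C_{\rm mal}(c)=C_0(c)=\tau(c)$.*
3. *If $K=3$, then $C(c)=C_{\rm mal}(c)=C_0(c)=\lambda(c)$.*

*The converse holds at finite length. If $K\ge21$, or if $K\ge4$ and $\delta=0$, then every $\varepsilon$-correct protocol that is $\delta$-private against curious coalitions satisfies*
$$
(1-\varepsilon-2\delta)L\le\tau(e)+3. \tag{1}
$$

The partition into single clients shows that, in cases 1 and 2, each aggregated bit asymptotically consumes at least $K-1$ ebits. Any spanning tree attains this cost. For three clients the minimum is $3/2$ ebits.

### C. Entanglement cost of pairwise correlation

Privacy forces every two clients to have mutual information close to $L$ once the protocol is purified. Part 2 of Theorem 1 then follows from a statement about entanglement alone.

**Theorem 2.** *Let $K\ge21$ parties share $e_{ij}$ Bell pairs. Suppose that local operations and classical communication produce the pure $K$-party state $\phi_f$ with probability $p_f$. Then*
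$$
\min_{i\ne j}\ \sum_fp_f\,I(i:j)_{\phi_f}\le\tau(e).
$$

GHZ states attain $\lfloor\tau(e)\rfloor$. The bound concerns the full quantum mutual information, including correlations that local measurements cannot reveal. Some condition on $K$ is necessary, since the Bell triangle has $I(i:j)=2>\tau=3/2$.

### D. Beyond tree packing with an honest majority

**Theorem 3.** *Let every link have rate $c$, and let $2\le h\le K-1$. The rate $hc$ is achievable with $\varepsilon=\delta=0$ against all malicious coalitions that leave at least $h$ clients honest.*

For $h>K/2$ this exceeds the GHZ rate $Kc/2$. It is twice the optimal rate $hc/2$ of one-message schemes with pairwise keys [4, Theorem 2]. The case $K=3$, $h=2$ produces the exception in Theorem 1.

### E. Comparison with QKD masking

Suppose that the links deliver secret keys instead of Bell pairs. The capacity against arbitrary collusion is then $\min_{i<j}c_{ij}$. QuNetQFL attains this value. Conversely, aggregating uniform inputs of $i$ and $j$ with zero inputs elsewhere gives $i$ and $j$ an $L$-bit key hidden from everyone else. The others know every key except that of the link $ij$, and public discussion cannot lengthen it [13].

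**Table I. Optimal aggregation rates with perfect privacy against arbitrary collusion.**

| Network | Links deliver keys | Links deliver Bell pairs |
|---|---|---|
| Fully connected, rate $c$, $K\ge4$ | $c$ | $Kc/2$ |
| Ring, rate $c$, $K\ge4$ | $0$ | $Kc/(K-1)$ |
| Tree, rate $c$ | $0$ | $c$ |
| Triangle, rate $c$ | $c$ | $2c$ |
| Four-client link rates of [2] | 32.8 kbps | 96.3 kbps |

The last entry is hypothetical, since that experiment generated keys rather than Bell pairs. Its minimizing partition is $\{A,B\},\{C\},\{D\}$.

## III. Discussion

Theorem 1 gives the exact advantage of entanglement over QKD masking. It is a factor $K/2$ on the uniform fully connected network with $K\ge4$. On a connected network with a missing link, entanglement turns a zero rate into a positive one.

The protocol attaining $\tau$ combines known ingredients: GHZ masks [6–8], tree packing [14] and random parity checks [15]. The new contributions are the converse, Theorem 2 and the protocol of Theorem 3. A dense-coding gain for secure sums was known on quantum multiple-access channels [16], where qudits travel to the server. In Theorem 3 the server receives only classical messages.

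The converse borrows the comparison of a real run with a run on a product state from [9,10]. It then merges groups of clients and controls each merge by partial transposition. The quantity attached to a merge is a weighted form of the variational expression for the measured Rains bound [17; 18, Lemma 6]. It cannot in general be bounded by half a conditional mutual information, because the regularized Rains bound can exceed the squashed entanglement [18, Theorem 3].

We prove two substitutes. Lemma 3 uses the expression that defines the conditional entanglement of mutual information [19], and is close in spirit to Lami's conditional quadratic converse [18, Theorem 5]. Lemma 4 uses exact symmetries implied by perfect privacy, through a contraction related to [18, Lemma 8].

One gap remains within the model. For $4\le K\le20$ and vanishing but nonzero leakage, the general bounds proved here are only $\tau\le C\le\lambda\le2\tau$. The model also assumes ideal Bell pairs, quantum memory and no dropouts. Against malicious clients we guarantee privacy, but they can still abort the protocol or shift the sum. Noisy links and relay nodes are natural next cases.

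## IV. Materials and methods

By teleportation, $e$ Bell pairs give $\lfloor e/\log D\rfloor$ exact maximally entangled pairs of any dimension $D$. We use this conversion without further comment.

> **Algorithm 1. Aggregation by verified GHZ masks, with check length $s$**
>
> 1. Choose $M+Ks$ edge-disjoint spanning trees of $d$-dimensional pairs. Along each tree, copy in the computational basis and teleport to create $d^{-1/2}\sum_z|z\rangle^{\otimes K}$. Each client now has $M$ data qudits and $K$ check blocks of $s$ qudits.
> 2. For $k=1,\dots,K$, client $k$ draws and broadcasts a uniform matrix $\Lambda_k\in\mathbb Z_d^{s\times M}$. Every client applies $|z\rangle|z'\rangle\mapsto|z\rangle|z'+\Lambda_kz\rangle$ to its data and its $k$-th check block. It measures that block and broadcasts the result. All abort unless the results agree.
> 3. Client $i$ measures its data in the Fourier basis, obtains $x_i\in G$, and broadcasts $y_i=w_i+x_i$.
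> 4. The server outputs $\sum_iy_i$.

### A. GHZ-based masking

The Nash-Williams–Tutte theorem [14] states that a multigraph with edge multiplicities $b$ contains $\lfloor\tau(b)\rfloor$ edge-disjoint spanning trees. Thus $n\tau(c)/\log d-O(1)$ trees are available. With $s=\lceil\sqrt n\rceil$, the rate tends to $\tau(c)$.

In an honest run, each check result is common to all clients and independent of the data. The data therefore remain in GHZ states, so $\sum_ix_i=0$ and $\varepsilon=0$.

### B. Security analysis

Steps 1 and 2 do not involve the honest inputs. Let $\rho$ be the subnormalized state after step 2 in the event of no abort. Let $\Pi$ project onto equal data strings for all honest clients. For a curious coalition, $\rho=\Pi\rho\Pi$.

For a malicious coalition, fix an honest client $k$. Step 2 commutes with a computational-basis measurement of the honest data. To compute $\operatorname{Tr}(1-\Pi)\rho$, we may therefore measure the honest data and the honest $k$-th check blocks just before $\Lambda_k$ is drawn. If two honest strings satisfy $z_i\ne z_j$, the coordinates of $\Lambda_k(z_i-z_j)$ are independent and uniform on a nonzero subgroup of $\mathbb Z_d$. The check then passes with probability at most $2^{-s}$. Hence $\operatorname{Tr}(1-\Pi)\rho\le2^{-s}$, and gentle measurement gives $\|\rho-\Pi\rho\Pi\|_1\le2^{1-s/2}$.

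A purification of $\Pi\rho\Pi$ has the form $\sum_z|z\rangle^{\otimes H}|\psi_z\rangle$. Up to a constant factor, the outcomes $x_H$ leave the vector
$$
\sum_z\exp\Big(-\frac{2\pi\mathrm i}{d}\,z\cdot\sum_{i\in H}x_i\Big)|\psi_z\rangle .
$$
For given broadcasts $y_H$, this depends on $w_H$ only through its sum. So $\delta=0$ against curious coalitions and $\delta\le2^{1-s/2}$ against malicious ones. This proves $C_0,C_{\rm mal}\ge\tau$.

### C. Reed–Solomon masking: proof of Theorem 3

**The code.** Choose a prime $r\ge K$ not dividing $d$, and set $\mathcal R=\mathbb Z_d[t]/(1+t+\dots+t^{r-1})$. Since $\prod_{k=1}^{r-1}(1-t^k)=r$ is a unit, the elements $\alpha_i=t^i$, $1\le i\le K$, have invertible differences. Define
$$
\mathcal C=\Big\{v\in\mathcal R^K:\ v_j=u(\alpha_j)\prod_{k\ne j}(\alpha_j-\alpha_k)^{-1}\text{ for a polynomial }u\text{ of degree}<h\Big\}.
$$
By Lagrange interpolation, every codeword has $\sum_jv_j=0$, and any $h$ coordinates determine it. As a group, $\mathcal C\cong\mathbb Z_d^{h(r-1)}$.

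**The measurements.** Let $\chi(a)=\exp(2\pi\mathrm i\,a_{r-2}/d)$, where $a_{r-2}$ is the coefficient of $t^{r-2}$ in $a$. The pairing $\chi(ab)$ is nondegenerate, because multiplying a nonzero $a$ by a power of $t$ moves its leading coefficient to that position. Put $X(a)|z\rangle=|z+a\rangle$ and $Z(b)|z\rangle=\chi(bz)|z\rangle$.

Each link is prepared in the maximally entangled state $|\mathcal R|^{-1}\sum_{z,z'}\chi(zz')|z\rangle_{ij}|z'\rangle_{ji}$, where client $i$ holds register $ij$. The operator $X(a)Z(b)\otimes X(a')Z(b')$ fixes this state up to a phase if $a=b'$ and $a'=b$. Otherwise its expectation is zero. For $v\in\mathcal C$, let
$$
O_i(v)=\bigotimes_{j\ne i}X_{ij}(v_i)Z_{ij}(v_j).
$$
The operators of client $i$ commute with each other, since $\sum_{j\ne i}(v_iv'_j-v_jv'_i)=-v_iv_i'+v_iv_i'=0$.

Rescale these operators on a $\mathbb Z_d$-basis of $\mathcal C$ so that their $d$-th powers are the identity, and extend multiplicatively. This changes only phases and makes each $O_i$ a representation of $\mathcal C$. The product $\prod_iO_i(v)$ multiplies the network state by a character of $\mathcal C$, which we absorb into $O_1$.

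Client $i$ measures $O_i$ and obtains a character $x_i\in\widehat{\mathcal C}\cong\mathbb Z_d^{h(r-1)}$. It broadcasts $w_i+x_i$. Written additively, the characters sum to zero. The protocol aggregates $h\log|\mathcal R|$ bits with $\log|\mathcal R|$ ebits per link.

**Privacy.** Let $\rho$ be the state before the honest measurements. Given the outcomes $x_H$, the coalition's unnormalized state is
$$
|\mathcal C|^{-|H|}\sum_{(v^i)\in\mathcal C^H}\ \prod_{i\in H}\overline{x_i(v^i)}\ \operatorname{Tr}_H\Big[\bigotimes_{i\in H}O_i(v^i)\,\rho\Big].
$$
The links inside $H$ are intact whatever the coalition does. A term therefore vanishes unless $v^i_j=v^j_j$ for all $i,j\in H$. In a surviving term the codewords agree on at least $h$ coordinates, so they are all equal. The state thus depends only on $\sum_{i\in H}x_i$, which gives $\delta=0$. ∎

### D. Three clients

Let the link rates be $c_1\le c_2\le c_3$. Apply Theorem 3 with $h=2$ to rate $c_1$ of every link. Apply Algorithm 1 to the remaining path, on separate input coordinates. Privacy of the combination follows by changing one block of honest inputs at a time. The total rate is $2c_1+(c_2-c_1)=\lambda(c)$.

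---

# Supplementary Information

## S1. Converse analysis: the purified run

This supplement proves four lemmas and then derives Theorem 2 and the converse part of Theorem 1.

Let every client prepare its input register $W_i$ in the uniform superposition, use it only as a control, and keep all purifying registers. On transcript $f$, client $i$ has then applied a single operator $V_{i,f}$ to its halves of the Bell pairs. The server is uncorrelated with the clients given the transcript, so its messages contribute only a scalar, which we absorb into $V_{1,f}$. With $V_f=\bigotimes_iV_{i,f}$ and initial state $\Phi$,
$$
\sum_fV_f^\dagger V_f=1,\qquad V_f|\Phi\rangle=\sqrt{p_f}\,|\phi_f\rangle .
$$
The protocols in Theorem 2 have the same form once all outcomes are recorded in $f$.

A set of clients also denotes its final registers, and juxtaposition denotes union. A quantity with subscript $f$ is evaluated in $\phi_f$, for $p_f>0$. **Without the subscript, it is averaged over $p_f$.** We use weak monotonicity, $S(A|X)+S(A|Y)\ge0$ for disjoint $A,X,Y$.

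**Lemma 1.** *In an $\varepsilon$-correct, $\delta$-private protocol, all distinct clients satisfy*
$$
I(i:j)\ge\ell:=(1-\varepsilon-2\delta)L-3 .
$$

**Proof.** Let $D$ be the other clients and $F$ the transcript. Purity gives $I_f(i:j)=I_f(i:j|D)$. By data processing, $I(i:j)$ is at least $S(W_i|DF)-S(W_i|W_jDF)$, evaluated after measuring $W_i$ and $W_j$. These two inputs are then uniform and independent. Given them, the state of $DF$ is the view $\omega(w_i,w_j)$ of a curious coalition, with the server's registers traced out.

For each $w_i$, the average of $\omega(w_i,w_j)$ over $w_j$ is within trace distance $\delta$ of $|G|^{-1}\sum_v\omega(0,v)$. States at trace distance at most $\delta$ have conditional entropies $S(A|B)$ differing by at most $2\delta\log\dim A+2$ [20, Lemma 2]. Hence $S(W_i|DF)\ge(1-2\delta)L-2$.

The output, $W_j$ and the measured inputs in $D$ determine $W_i$ except with probability $\varepsilon$. Fano's inequality gives $S(W_i|W_jDF)\le\varepsilon L+1$. ∎

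The condition $I(i:j)\ge\ell$ for all pairs has two consequences. For disjoint nonempty sets $A$ and $X$,
$$
S(A|X)\le S(A)-\ell . \tag{S1}
$$
For every nonempty proper set $A$,
$$
\ell\le S(A)\le\sum_{i\in A,\,j\notin A}e_{ij}. \tag{S2}
$$
For the lower bound in (S2), purity lets us assume that two clients lie outside $A$. Apply (S1) to each and use weak monotonicity. The upper bound holds because local operators cannot increase Schmidt rank.

## S2. A lower bound on the entanglement consumed

Fix $f$ and let $|\Omega\rangle=|00\rangle+|11\rangle$. For a set $T$ of clients, let $\Omega_T$ be the tensor product of $|\Omega\rangle\langle\Omega|$ over the Bell pairs with both ends in $T$. Put $V_T=\bigotimes_{i\in T}V_{i,f}$ and
$$
J_T=V_T(\Omega_T\otimes1)V_T^\dagger ,
$$
where the identity acts on the halves of the pairs that leave $T$.

The initial marginal $\pi_T$ is proportional to $\Omega_T\otimes1$. The marginal $\rho_T$ of $\phi_f$ is therefore bounded by a multiple of $J_T$. So the following quantities are finite:
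$$
g_f(T)=\operatorname{Tr}\rho_T\log J_T,\qquad \gamma_f(A:B)=g_f(AB)-g_f(A)-g_f(B),
$$
where $A$ and $B$ are disjoint.

Let $\Gamma$ denote transposition on $A$. It turns each $|\Omega\rangle\langle\Omega|$ joining $A$ to $B$ into a swap, and a tensor product of swaps lies between $-1$ and $1$. Conjugating by $\overline{V_A}\otimes V_B$ gives
$$
-J_A^{\mathsf T}\otimes J_B\le J_{AB}^\Gamma\le J_A^{\mathsf T}\otimes J_B . \tag{S3}
$$

**Lemma 2.** *Let $P_1,\dots,P_m$ be a partition crossed by $E$ Bell pairs. Merge its sets two at a time, in any order, until one set remains. Then*
$$
E\ge\sum_{a=1}^mS(P_a)-\sum_{\text{merges }(A,B)}\gamma(A:B).
$$

**Proof.** Let $E_0$ be the number of pairs inside the parts. The numbers $q_f=\operatorname{Tr}[V_f^\dagger V_f\bigotimes_a\pi_{P_a}]$ form a probability distribution. The normalization of $\Omega$ gives
$$
\prod_a\operatorname{Tr}J_{P_a}=2^{E_0+2E}q_f,\qquad J_{[K]}=2^{E_0+E}p_f\,|\phi_f\rangle\langle\phi_f| .
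$$
Nonnegativity of relative entropy gives $g_f(P_a)\le\log\operatorname{Tr}J_{P_a}-S_f(P_a)$. The sum over merges telescopes, so
$$
\sum_{\text{merges}}\gamma_f=g_f([K])-\sum_ag_f(P_a)\ge\sum_aS_f(P_a)-E+\log\frac{p_f}{q_f}.
$$
Average over $p_f$ and use $\sum_fp_f\log(p_f/q_f)\ge0$. ∎

## S3. Two bounds on a merge

Fix $f$, disjoint sets $A,B$, and $\eta>0$. As a proof device, consider $\Psi=\phi_f^{\otimes k}$ with $k\to\infty$. Call a sequence of contractions $R$ *typical* if $\|R\Psi-\Psi\|\to0$. A fixed finite product of typical projectors is typical, whether or not they commute.

Let $Q$ project onto the eigenvalues of $J_{AB}^{\otimes k}$ that are at least $2^{k(g_f(AB)-\eta)}$. Let $Q_A$ project onto the eigenvalues of $J_A^{\otimes k}$ that are at most $2^{k(g_f(A)+\eta)}$, and define $Q_B$ likewise. All three are typical by the law of large numbers. Set
$$
N=2^{-k(g_f(A)+g_f(B)+2\eta)}\,Q_AQ_B\,J_{AB}^{\otimes k}\,Q_AQ_B,\qquad R=QQ_AQ_B .
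$$
An inequality $-C\le Z\le C$ means that $Z=C^{1/2}WC^{1/2}$ for a Hermitian contraction $W$, so it is preserved by tensor powers. From (S3) and the definition of $Q$,
$$
\|N^\Gamma\|_\infty\le1,\qquad N\ge2^{k(\gamma_f(A:B)-3\eta)}R^\dagger R,\qquad R\text{ is typical}. \tag{S4}
$$

**Lemma 3.** *For disjoint sets $A,B,X,Y$, where $X$ and $Y$ may be empty,*
$$
2\gamma(A:B)\le I(AX:BY)-I(X:Y).
$$
*In particular, $\gamma(A:A^c)\le S(A)$.*

**Proof.** We prove the bound for each $f$. For a set $Z$, let $\Pi_Z$ project onto the eigenvalues of $\rho_Z^{\otimes k}$ between $2^{-k(S_f(Z)+\eta)}$ and $2^{-k(S_f(Z)-\eta)}$. These projectors are typical. Put $a=\Pi_X\Pi_{AX}$ and $b=\Pi_Y\Pi_{BY}$. Since $\Pi_{AX}\le2^{k(S_f(AX)+\eta)}\rho_{AX}^{\otimes k}$, and likewise for $BY$,
$$
\operatorname{Tr}_Aaa^\dagger\le2^{k(S_f(A|X)+2\eta)}1,\qquad \operatorname{Tr}_Bbb^\dagger\le2^{k(S_f(B|Y)+2\eta)}1 .
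$$

Consider the positive operator $\Theta=(a\otimes b)^\dagger(N\otimes\Pi_{XY})(a\otimes b)$. Extend $\Gamma$ to transposition on $AX$, so that
$$
\Theta^\Gamma=(a^{\mathsf T}\otimes b^\dagger)(N^\Gamma\otimes\Pi_{XY}^\Gamma)(\bar a\otimes b).
$$
Partial transposition preserves the Hilbert–Schmidt norm, and $a$, $b$ and $N^\Gamma$ are contractions. Also $\operatorname{Tr}(\Pi_{XY}^\Gamma)^2=\operatorname{Tr}\Pi_{XY}$. Hence
$$
\|\Theta\|_2^2\le\operatorname{Tr}\Big[(\Pi_{XY}^\Gamma)^2\big(\overline{\operatorname{Tr}_Aaa^\dagger}\otimes\operatorname{Tr}_Bbb^\dagger\big)\Big]\le2^{k(S_f(A|X)+S_f(B|Y)+S_f(XY)+5\eta)} .
$$

Let $\rho'=\Pi_{ABXY}\,\rho_{ABXY}^{\otimes k}\,\Pi_{ABXY}$, which satisfies $\|\rho'\|_2^2\le2^{-k(S_f(ABXY)-\eta)}$. By (S4),
$$
\operatorname{Tr}\Theta\rho'\ge2^{k(\gamma_f-3\eta)}\,\|R\,\Pi_{XY}(a\otimes b)\Pi_{ABXY}\Psi\|^2=2^{k(\gamma_f-3\eta)}(1-o(1)).
$$
Now use $\operatorname{Tr}\Theta\rho'\le\|\Theta\|_2\|\rho'\|_2$, and let $k\to\infty$ and then $\eta\to0$. This gives
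$$
2\gamma_f\le S_f(A|X)+S_f(B|Y)+S_f(XY)-S_f(ABXY),
$$
which is the claim. The last assertion follows by taking $X,Y$ empty and using purity. ∎

**Lemma 4.** *Suppose that the aggregation protocol has $\delta=0$. If $A$ is nonempty and at least two clients lie outside $AB$, then $\gamma(A:B)\le S(A)-\ell$.*

**Proof.** *Step 1: symmetries from privacy.* Fix $f$, a client $i\in A$ and a client $j\notin AB$. Write
$$
|\phi_f\rangle=\sum_{w,w'}|w\rangle_{W_i}|w'\rangle_{W_j}|\phi_{w,w'}\rangle .
$$
By perfect privacy, the unnormalized marginal of $\phi_{w,w'}$ on the other $K-2$ clients depends only on $w+w'$. Purifications of one operator are unitarily related. Hence $\phi_{w,w'}=u_{w,w'}\phi_{0,w+w'}$ for unitaries $u_{w,w'}$ on the remaining registers of $i$ and $j$. The operators
$$
U_z=\sum_{w,w'}|w+z,w'-z\rangle\langle w,w'|\otimes u_{w+z,w'-z}\,u_{w,w'}^\dagger
$$
form a representation of $G$ that fixes $\phi_f$. Thus $\Xi_j=|G|^{-1}\sum_zU_z$ is a projector on $Aj$ that fixes $\phi_f$.

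Let $D_v$ project onto the inputs in $A$ having sum $v$. For $z\ne0$ we have $D_vU_zD_v=0$. So every operator $O$ on $A$ that commutes with all $D_v$ satisfies
$$
\operatorname{Tr}_A(O\,\Xi_j)=2^{-L}(\operatorname{Tr}O)\,1_j . \tag{S5}
$$

*Step 2: a contraction.* Put $\sigma_f=\sum_vD_v\rho_AD_v$. Let $P$ project onto the eigenvalues of $\sigma_f^{\otimes k}$ that are at least $2^{-k(S(\sigma_f)+\eta)}$. It is a sum of tensor products of operators that commute with the $D_v$. Consequently $\operatorname{Tr}P\rho_A^{\otimes k}=\operatorname{Tr}P\sigma_f^{\otimes k}\to1$, so $P$ is typical. By (S5),
$$
\operatorname{Tr}_{A}(P\,\Xi_j^{\otimes k})=\kappa\,1,\qquad \kappa=2^{-kL}\operatorname{Tr}P\le2^{k(S(\sigma_f)-L+\eta)} .
$$

Take distinct clients $j,j'\notin AB$. Choose an orthonormal basis of $A^{\otimes k}$ in which a subset $\mathcal I$ spans the range of $P$. The norm $\|N^\Gamma\|_\infty$ does not depend on the basis used for transposition. Expand
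$$
\Xi_j^{\otimes k}=\sum|r\rangle\langle s|\otimes\mu_{rs},\quad N=\sum|s\rangle\langle t|\otimes N_{st},\quad \Xi_{j'}^{\otimes k}=\sum|t\rangle\langle u|\otimes\nu_{tu},\quad \Psi=\sum|r\rangle\Psi_r .
$$
The blocks $\mu_{rs}$, $N_{st}$ and $\nu_{tu}$ act on three disjoint systems. Since both projectors fix $\Psi$,
$$
\langle\Psi|PNP|\Psi\rangle=\sum_{r,u}\sum_{s,t\in\mathcal I}\langle\Psi_r|\mu_{rs}N_{st}\nu_{tu}|\Psi_u\rangle=\sum_{r,u}\langle\alpha_{ru}|N^\Gamma|\beta_{ru}\rangle,
$$
where
$$
\alpha_{ru}=\sum_{t\in\mathcal I}|t\rangle\,\nu_{ut}\Psi_r,\qquad \beta_{ru}=\sum_{s\in\mathcal I}|s\rangle\,\mu_{rs}\Psi_u .
$$
Because $\Xi_j^{\otimes k}$ is a projector, $\sum_r\mu_{rs}^\dagger\mu_{rs}=\mu_{ss}$. Moreover $\sum_{s\in\mathcal I}\mu_{ss}=\kappa1$. Thus $\sum_{r,u}\|\beta_{ru}\|^2=\kappa$, and the same holds for $\alpha$. Cauchy–Schwarz gives $\langle\Psi|PNP|\Psi\rangle\le\kappa$.

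By (S4), the same expectation is at least $2^{k(\gamma_f-3\eta)}(1-o(1))$. Hence $\gamma_f(A:B)\le S(\sigma_f)-L$.

*Step 3: correctness.* Since $\phi_f$ is pure, $S(\sigma_f)-S_f(A)$ equals the entropy of the measured sum $v$ conditioned on $A^c$. The output and the inputs in $A^c$ determine $v$ except with probability $\varepsilon$. By Fano's inequality, this difference averages to at most $\varepsilon L+1$. Thus $\gamma(A:B)\le S(A)-(1-\varepsilon)L+1\le S(A)-\ell$. ∎

## S4. Proof of Theorem 2

Let $\ell=\min_{i\ne j}I(i:j)$, so that (S1) and (S2) hold. Lemmas 2 and 3 did not use privacy or correctness. Fix a partition into $m\ge2$ parts, crossed by $E$ pairs. We must show $E\ge(m-1)\ell$. For $m=2$ this is (S2).

We merge parts in chains. Take $T=P_1\cdots P_n$ with $n\ge2$, and disjoint nonempty sets $x,y$ outside $T$. Write $B_t=P_1\cdots P_t$ for $t\le n$, and $B_{n+1}=Tx$. Put $X_t=P_{t+1}$ for $t<n$, and $X_n=x$. For $2\le t\le n$, Lemma 3 with $X=X_t$ and $Y=y$ reads
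$$
2\gamma(P_t:B_{t-1})\le S(P_t|X_t)+S(X_t|y)+S(B_{t-1}|y)-S(B_{t+1}|y). \tag{S6}
$$
Since $K\ge21$, either some part contains at least three clients or $m\ge11$.

**Case 1: $P_m$ contains at least three clients.** Take $n=m-1$. For every labelling $x,y,z$ of three fixed clients in $P_m$, weak monotonicity gives $S(T|z)+S(T|xy)\ge0$. Averaging over the six labellings shows that one of them satisfies
$$
S(T|y)+S(T|xy)\ge0 .
$$
Use this labelling and sum (S6):
$$
2\sum_{t=2}^n\gamma(P_t:B_{t-1})\le\sum_{t=2}^nS(P_t|X_t)+\sum_{t=3}^nS(P_t|y)+2S(P_1|y)+S(P_2|P_1y)-S(T|y)-S(T|xy).
$$
Drop the last two terms. Each $P_t$ then appears in exactly two conditional entropies, so (S1) gives
$$
\sum_{t=2}^n\gamma(P_t:B_{t-1})\le\sum_{t=1}^n\big(S(P_t)-\ell\big).
$$
The final merge has $\gamma(T:P_m)\le S(P_m)$. Lemma 2 yields $E\ge n\ell=(m-1)\ell$.

**Case 2: $m\ge11$.** Let $s_k$ be the mean entropy of a union of $k$ parts. Purity gives $s_k=s_{m-k}$. By strong subadditivity, the increments $d_k=s_k-s_{k-1}$ are nonincreasing. They are therefore nonnegative for $k\le n:=\lfloor m/2\rfloor$. Also $2s_1-s_2\ge\ell$.

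Order the parts uniformly at random. Merge the first $n$ in one chain and the other $m-n$ in a second chain. For each chain, take $x$ and $y$ to be the first two parts of the other. Finally merge the two chains. On average, (S6) becomes
$$
2\,\mathbb E\,\gamma(P_t:B_{t-1})\le2(s_2-s_1)+s_t-s_{t+2},
$$
and the final merge contributes at most $s_n$. Summing over both chains and applying Lemma 2 gives
$$
E\ge(m-1)(2s_1-s_2)+\Delta,\qquad \Delta=\tfrac12(s_{n-2}+s_{n-1}+s_{n+1}+s_{n+2})-s_n-s_3 .
$$

- If $m=2n$, then $n\ge6$ and $\Delta=(s_{n-2}-s_3)-d_n\ge d_4-d_n\ge0$.
- If $m=2n+1$, then $n\ge5$ and $\Delta=(s_{n-2}-s_3)+\tfrac12(d_{n-1}-d_n)\ge0$.

In both cases $E\ge(m-1)\ell$. ∎

## S5. Proof of Theorem 1

Achievability was proved in Section IV. Let $\ell$ be as in Lemma 1.

**Three clients.** For every $K\ge3$, (S2) gives $\ell\le\lambda(e)$, and hence $C(c)\le\lambda(c)$. This proves part 3.

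**At least 21 clients.** Lemma 1 and Theorem 2 give $\ell\le\tau(e)$, which is (1).

**At least four clients and $\delta=0$.** Fix a partition into $m\ge2$ parts, crossed by $E$ pairs.

Suppose first that some part, say $P_m$, contains at least two clients. Merge $P_2,\dots,P_{m-1}$ successively into $P_1$, and merge $P_m$ last. By Lemma 4, the merge of $P_t$ contributes at most $S(P_t)-\ell$ for $2\le t<m$. By Lemma 3, the last merge contributes at most $S(P_m)$. Lemma 2 and (S2) give
$$
E\ge S(P_1)+(m-2)\ell\ge(m-1)\ell .
$$

Otherwise every part is a single client, and $m=K\ge4$. Label the clients so that $S(3)\ge S(1)$. Merge client $1$ into client $2$. Merge clients $4,\dots,K$ successively into client $3$. Each of these $K-2$ merges leaves at least two clients outside; this is where $K\ge4$ is needed. Lemma 4 therefore bounds the merge of client $t$ by $S(t)-\ell$. The final merge of the two groups contributes at most $S(12)$. Lemma 2 gives
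$$
E\ge S(2)+S(3)-S(12)+(K-2)\ell\ge I(1:2)+(K-2)\ell\ge(K-1)\ell .
$$

Thus (1) holds in both regimes. Since $\tau(e)\le n\tau(c)$ after $n$ time slots, dividing (1) by $n$ and letting $\varepsilon,\delta\to0$ proves parts 1 and 2. ∎
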